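# A 4/3 Law for the Grid Bounds in a Linear Continuous Transportation Problem

Claude

*Autonomous unpublished manuscript*

Andjel, Lopes and Martinez enclosed the largest volume of soil that can be moved within a given distance between the values of two linear programs on a grid of mesh $\delta$. We ask where the true value lies between them. For compactly supported $C^2$ densities, on average over the orientation of the grid and over a factor multiplying the supply, it lies at the midpoint up to $O(\delta^{4/3})$. If the value grows with the distance at a positive rate, this exponent is exact, while each bound has mean error of order $\delta$. Neither average can be omitted.

## 1. INTRODUCTION

Our question comes from an earthmoving problem posed by Andjel, Lopes and Martinez [1].

Let $\varphi,\psi$ be nonnegative functions on $\mathbb R^2$ and let $D,\lambda>0$. Denote by $z=z(D,\lambda)$ the supremum of $\iint f$ over the nonnegative integrable functions $f(x,y)$ that vanish for $|x-y|>D$ and satisfy

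$$\int f(x,y)\,dy\le\lambda\varphi(x),\qquad \int f(x,y)\,dx\le\psi(y).$$

Here $\varphi$ is the soil available, $\psi$ is the room for it, and $D$ is the longest haul. The factor $\lambda$, which is $1$ in [1], may be read as the change in volume of soil that is dug up and compacted.

In [1] two linear programs on a square grid are shown to give upper and lower bounds converging to $z$. No rate is given, and in the application reported there the bounds differ by about 11%. We show that for smooth data their midpoint converges faster on average than either bound, and we find the exact order.

The same optimization problem underlies Strassen's theorem [9] and the theory of adversarial classification [4]. Jog's estimates for parallel sets [7] imply that $z$ is Lipschitz in $D$, and hence that both bounds have error $O(\delta)$. We know of no better published estimate for these programs.

The exponent $4/3$ comes from the geometry of numbers. The convex hull of the lattice points in a disc of radius $R$ lies at an average distance of order $R^{-1/3}$ from the circle; see Balog and Bárány [2], Bárány and Matoušek [3], and Ngoc and Reitzner [8]. Our lower bound adapts the first moment argument of [8]. The upper bound is harder, because the set in which lattice points must be counted is a minimum cut. It depends on the grid, need not be smooth, and can bend towards the directions in which the counting error is largest. We assume no regularity or uniqueness of this cut. Besides the classical use of Poisson summation, we borrow the submodularity of cuts, which is exploited for this functional in [5].

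We fix the following conventions.

The functions $\varphi,\psi$ are $C^2$ with compact support, and $\lambda$ lies in an interval $[\lambda_1,\lambda_2]$ with $0<\lambda_1<\lambda_2$. We write $\varphi(X)=\int_X\varphi$. The open disc with centre $x$ and radius $r$ is $K(x,r)$, and $X^{(r)}$ is the open $r$-neighbourhood of $X$. A superscript $\theta$ denotes rotation through the angle $\theta$. Means over $\theta\in[0,2\pi]$, over $\lambda$, and over both are written $\langle\cdot\rangle_\theta$, $\langle\cdot\rangle_\lambda$ and $\langle\cdot\rangle$.

Constants $c,C>0$, and those implied by $O$ and $\lesssim$, are uniform for $D$ and $\lambda$ in compact subsets of $(0,\infty)$, except where condition (1) below is used. The mesh $\delta$ is small. Counts, lengths and areas refer to a fixed large disc containing the supports.

## 2. MAIN RESULTS

Divide the plane into squares of side $\delta$ and rotate this grid through $\theta$. Give each square $P$ the supply $\lambda\varphi(P)$ and the capacity $\psi(P)$. Let $z_+$, $z_0$ and $z_-$ be the largest total shipment when a pair of squares may be used if, respectively,

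- the least distance between them is at most $D$;
- the distance between their centres is at most $D$;
- the greatest distance between them is at most $D$.

Thus $z_+$ and $z_-$ are the values of (P1) and (P2) in [1]. Theorem 1 of [1] states that $z_-\le z\le z_+$ and that $z_\pm\to z$ as $\delta\downarrow0$. Put $z_*=(z_++z_-)/2$.

**THEOREM 1.** *Let $\varphi,\psi\ge0$ be $C^2$ with compact support, and let $\hat z$ be either $z_*$ or $z_0$. For all small $\delta$:*

(a) *$\hat z\le z+C\delta^2$ for every $\theta$ and $\lambda$.*

(b) *$\langle|z-\hat z|\rangle\le C\delta^{4/3}$.*

(c) *Suppose that for a given $\lambda$,*

$$\liminf_{h\downarrow0}\frac{z(D,\lambda)-z(D-h,\lambda)}h>0. \tag{1}$$

*Then $\langle z-\hat z\rangle_\theta\ge c\delta^{4/3}$, and $z-z_-\ge c\delta$ for every $\theta$. Here $c$ and the threshold for $\delta$ may depend on $\lambda$.*

*Condition (1) holds whenever the sets $\{\varphi>0\}$ and $\{\psi>0\}$ are connected and $0<z<\min(\lambda\int\varphi,\int\psi)$.*

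Suppose that (1) holds for a set of $\lambda$ of positive measure. By Fatou's lemma, the mean errors of $z_*$ and $z_0$ then have exact order $\delta^{4/3}$. Since $z_+-z=(z-z_-)-2(z-z_*)$, those of $z_+$ and $z_-$ have exact order $\delta$.

The proof needs several lemmas. Lemma 3 gives the lower bound, Lemmas 4 and 5 compare $z_*$ with $z_0$, and Lemmas 6–9 give the upper bound. We begin with a local form of the estimate in [7].

**LEMMA 1.** *Let $X$ be closed, let $d$ lie in a compact subset of $(0,\infty)$, and let $0<t\le\rho\lesssim1$. In a disc of radius $\rho$, the set $\{|\operatorname{dist}(\cdot,X)-d|\le t\}$ has area $O(\rho t)$. If $X$ is locally finite, the boundary of $X^{(d)}$ has length $O(\rho)$ in that disc.*

*Proof.* We may assume $t\le d/20$. Assign to each point $x$ of the set one of six fixed unit vectors $e$, within $\pi/6$ of the direction from $x$ to a nearest point of $X$. Moving from $x$ to $x+ue$, with $0\le u\le d/4$, lowers the distance to $X$ by at least $u/2$. So two points of the same class on a line parallel to $e$ are either at most $4t$ or more than $d/4$ apart. Fubini's theorem gives the area. For $t=0$, each such line meets the class in $O(1)$ points, at an angle of at least $\pi/3$. This gives the length. ∎

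In particular, the level set $\{\operatorname{dist}(\cdot,X)=d\}$ is null, and an $r$-separated set within $O(r)$ of it has $O(1/r)$ points.

A *cut* is a pair $(A,B)$ of closed sets with $|x-y|\ge D$ on $A\times B$. Its cost is

$$J(A,B)=\lambda\varphi(A^c)+\psi(B^c).$$

A measure on $\{|x-y|\le D\}$ with marginals at most $\lambda\varphi$ and $\psi$ gives no mass to $A\times B$, so its mass is at most $J(A,B)$. Conversely, the max-flow min-cut theorem gives cuts of cost $z_+$, and $z_+\to z$. Therefore $z=\min J$, the minimum being attained by Blaschke's selection theorem. We call $E=J(A,B)-z$ the *excess* of the cut. By enlarging the two sets, we take minimal cuts to satisfy $A^c=B^{(D)}$ and $B^c=A^{(D)}$.

It follows that $z$ is concave in $\lambda$ and, by Lemma 1, Lipschitz in $D$. Since $z_+(D)\le z_-(D+2\sqrt2\,\delta)$, the three discrete values are within $O(\delta)$ of $z$.

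Let $\Lambda$ be the set of centres of the squares, and let $e_1,e_2$ be the edge vectors of a square. Put $R=D/\delta$ and $I_j=\{-e_j,0,e_j\}$. The three programs allow the following sets of displacements:

$$\begin{aligned}S_0&=\{k_1e_1+k_2e_2: k\in\mathbb Z^2,\ k_1^2+k_2^2\le R^2\},\qquad S_+=S_0+I_1+I_2,\\ S_-&=\{k_1e_1+k_2e_2: k\in\mathbb Z^2,\ (|k_1|+1)^2+(|k_2|+1)^2\le R^2\}.\end{aligned}$$

We have $S_-+I_1+I_2\subset S_0$, with equality if $\lfloor R\rfloor^2+1\le R^2$.

From now on we replace the masses of the squares by $\varphi_\delta(X)=\delta^2\sum_{k\in X\cap\Lambda}\varphi(k)$ and the analogous $\psi_\delta$. This changes each value by $O(\delta^2)$. The value $z_S$ for a displacement set $S$ is then the minimum of

$$J_\delta(A,B)=\lambda\varphi_\delta(A^c)+\psi_\delta(B^c)$$

over *$S$-cuts*, that is, pairs $A,B\subset\Lambda$ with $(A+S)\cap B=\emptyset$. A minimal $S$-cut can be taken *saturated*: $A^c=B+S$ and $B^c=A+S$.

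A *crossing* of $A$ is a pair of neighbouring points of $\Lambda$ of which exactly one is in $A$. Each set of a saturated cut has $O(1/\delta)$ crossings, by Lemma 1. A maximal string of consecutive points in a row is called a *run* if it lies in $A$, and a *gap* if it lies in $A^c$.

**LEMMA 2.** *For every closed $A\subset\mathbb R^2$, we have $z_S\le\lambda\varphi(A^c)+\psi(A+S)+C\delta^2$. Consequently,*

$$z_0\le z+C\delta^2,\qquad z_-\le z(D-\delta)+C\delta^2. \tag{2}$$

*Proof.* Use the $S$-cut formed by $A_u=\Lambda\cap(A-u)$ and the complement of $A_u+S$. Average its cost over $u$, with the bilinear tent function of the grid as probability density. The result is $\lambda\tilde\varphi(A^c)+\tilde\psi(A+S)$, where the bilinear interpolants $\tilde\varphi,\tilde\psi$ differ from $\varphi,\psi$ by $O(\delta^2)$. For (2), take $A$ from a minimal cut, and note that vectors in $S_-$ have length at most $D-\delta$. ∎

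**LEMMA 3.** *If (1) holds and $D\le D''\le D+\delta^2/D$, then $\langle z(D)-z_0(D'')\rangle_\theta\ge c\delta^{4/3}$.*

*Proof.* Let $h=\kappa\delta^{4/3}$, and let $(A,B)$ be a minimal cut for the distance $D-h$. By Lemma 2,

$$z_0(D'')\le z(D-h)+\sum_v\psi((A+v)\cap B)+C\delta^2,$$

where $v$ runs over the grid vectors with $D-h\le|v|\le D''$. A disc of radius $R$ centred at the origin contains $\pi R^2+O(R^{\sigma})$ integer points for every $\sigma>131/208$ [6]. As $131/208<2/3$, the sum has $O(h/\delta^2)$ terms once $\delta$ is small in terms of $\kappa$.

The area of $(A+v)\cap B$ is that of the set of $x$ with $x-v/2\in A$ and $x+v/2\in B$. Such an $x$ satisfies $|\operatorname{dist}(x,A)-D/2|\le2h$, so it lies in a fixed set of area $O(h)$. If the same $x$ serves for two rotations $v,v'$ of one vector, then $|v+v'|/2\ge D-h$, and hence $|v-v'|^2\lesssim h$. So each term has mean $O(h^{3/2})$ over $\theta$, and the sum has mean $O(\kappa^{3/2}h)$. Choose $\kappa$ small and use (1). ∎

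We next compare the midpoint with the centre rule. Write $A\ominus I=\{k:k+I\subset A\}$.

**LEMMA 4.** *There is $D''\in[D,D+\delta^2/D]$, depending only on $D$ and $\delta$, such that $z_*\le z_0(D'')+C\delta^2$.*

*Proof.* Increase $R^2$ to $\lfloor R\rfloor^2+1$ if it is smaller. This does not decrease $z_*$, and every nonempty row and column of $S_0$ now has at least three points. Let $(A,B)$ be a saturated minimal $S_0$-cut. Then $(A\ominus I_1,B\ominus I_2)$ is an $S_+$-cut and $(A+I_1,B+I_2)$ is an $S_-$-cut.

Each point of $A\setminus(A\ominus I_1)$ has a neighbour in $(A+I_1)\setminus A$. Distinct points have distinct such neighbours, because gaps have at least three points. There are $O(1/\delta)$ of these points, so

$$\varphi_\delta(A\setminus(A\ominus I_1))\le\varphi_\delta((A+I_1)\setminus A)+C\delta^2.$$

The same holds for $B$, with columns in place of rows. Add the costs of the two cuts. ∎

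**LEMMA 5.** *There is $D'\in[D-2\delta^{4/3},D]$, depending only on $D$ and $\delta$, such that $\langle z_0(D')-z_*\rangle_\lambda\le C\delta^{4/3}$ for every $\theta$.*

*Proof.* Decrease $D$ so that the fractional part of $R$ is at least $\delta^{1/3}$. This does not increase $z_*$. Now $S_0=S_-+I_1+I_2$, and every nonempty row of $S_-$ has at least $c\delta^{-1/3}$ points. Put $n=\lceil\delta^{-2/3}\rceil$ and $r=n\delta$, so that $\delta r\lesssim\delta^{4/3}$.

Let $(A_\pm,B_\pm)$ be saturated minimal $S_\pm$-cuts. Then

$$(A_1,B_1)=(A_++I_1,\,B_++I_2),\qquad (A_2,B_2)=(A_-\ominus I_1,\,B_-\ominus I_2)$$

are $S_0$-cuts. Define

$$\Pi_n(A)=\frac{\delta^2}n\sum_{k\in\Lambda}\varphi(k)\,|1_A(k+ne_1)-1_A(k)|.$$

For $A=A_\pm$ this sum has $O(n/\delta)$ nonzero terms. Moving the argument of $\varphi$ by $O(r)$ in them therefore changes $\Pi_n$ by $O(\delta r)$. Counting crossings and using the triangle inequality, we get

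$$\begin{aligned}\varphi_\delta(A_1\setminus A_+)&\ge\Pi_1(A_+)-C\delta^2\ge\Pi_n(A_+)-C\delta r,\\ \varphi_\delta(A_-\setminus A_2)&\le\Pi_1(A_-)+C\delta^2,\\ |\Pi_n(A_+)-\Pi_n(A_-)|&\le\tfrac2n\,\varphi_\delta(A_1\triangle A_2)+C\delta r.\end{aligned}$$

In the last line we also used $\varphi_\delta(A_+\triangle A_-)\le\varphi_\delta(A_1\triangle A_2)+C\delta$. We claim that

$$\Pi_1(A_-)\le\Pi_n(A_-)+C\delta r. \tag{3}$$

Grant this, and the corresponding statements for $B_\pm$. With $\beta=C/n$ they give

$$z_++z_-\ge J_\delta(A_1,B_1)+J_\delta(A_2,B_2)-\beta\varphi_\delta(A_1\triangle A_2)-\beta\psi_\delta(B_1\triangle B_2)-C\delta^{4/3}.$$

Apart from its last term, the right side is the sum of two costs. One is that of $(A_1\cup A_2,B_1\cap B_2)$ for the data $((\lambda+\beta)\varphi,(1-\beta)\psi)$. The other is that of $(A_1\cap A_2,B_1\cup B_2)$ for the data $((\lambda-\beta)\varphi,(1+\beta)\psi)$. Writing $g(\lambda)=z_0(D',\lambda)$, their sum is at least

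$$(1-\beta)\,g\Big(\frac{\lambda+\beta}{1-\beta}\Big)+(1+\beta)\,g\Big(\frac{\lambda-\beta}{1+\beta}\Big)\ge2g(\lambda)-C\beta\,[g'(\lambda-C\beta)-g'(\lambda+C\beta)],$$

since $g$ is concave. As $g'$ is monotone and bounded, the bracket has mean $O(\beta)$ over $\lambda$. Since $\beta^2\lesssim\delta^{4/3}$, the lemma follows.

It remains to prove (3). Write $(A,B)$ for $(A_-,B_-)$. A crossing between a run and a gap that both have at least $n$ points accounts for $n$ terms of $\Pi_n(A)$, and different crossings account for different terms. So it suffices to show that the other crossings have total $\varphi_\delta$-weight $O(\delta r)$.

First consider gaps with at most $\ell$ points, where $c\delta^{-1/3}\le\ell\le6n$. The $j$th row below the top of $S_-$, in its upper half, has at least $2\sqrt{jR}-3$ points. Hence each point of such a gap lies within $j_0=O(\delta\ell^2)$ rows of the top or bottom of a translate $b+S_-\subset A^c$. Suppose it is the top. The points between $j_0+1$ and $R/2$ steps below it lie in rows of that translate with more than $\ell$ points, so they are not in such gaps. The bottom is symmetric.

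Thus each column contains $O(1+\delta\ell^2)$ points of these gaps. The number of gaps with between $\ell/2$ and $\ell$ points is therefore $O(1/(\delta\ell)+\ell)$. Summing over dyadic $\ell$, there are $O(\delta^{-2/3})$ gaps with fewer than $3n$ points. The crossings at their ends, and at the ends of the adjacent runs, have weight $O(\delta^{4/3})$.

There remain the runs with fewer than $n$ points that lie between two gaps of at least $3n$ points. Put $h=2ne_1$ and $\tilde A=A+\{-2n,\dots,2n\}e_1$. The $n$ consecutive points starting at the left end of such a run lie in

$$T=\tilde A\setminus((A+h)\cup(A-h)).$$

So we need only prove $\varphi_\delta(T)\lesssim r^2$. Consider the pairs

$$\big(\tilde A,\ (B+h)\cap(B-h)\big),\qquad\big((A+h)\cap(A-h),\ (B+h)\cup(B-h)\big).$$

The second is an $S_-$-cut. The two sets of the first are at distance at least $D-Cr^2$, because for $|u|\le1$,

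$$|v+uh|^2\ge\min(|v+h|^2,|v-h|^2)-|h|^2.$$

As $\delta\le r^2$, each pair costs at least $z_--Cr^2$. The sum of their costs is

$$J_\delta(A+h,B+h)+J_\delta(A-h,B-h)-\lambda\varphi_\delta(T)\le2z_-+Cr^2-\lambda\varphi_\delta(T),$$

since $\varphi$ and $\psi$ are $C^2$. This proves (3). ∎

We turn to the upper bound for $z-z_0$. Let $\gamma$ be a weak limit of a maximizing sequence for $z$. Extend it by sending the unused supply to a point $\infty$ that belongs to no set $B$. Its first marginal is then $\lambda\varphi$, and it does not depend on $\theta$.

For a unit vector $\nu$, let $\angle(x,y;\nu)$ be the angle between $y-x$ and $\nu$, taken to be $\pi$ if $y=x$ or $y=\infty$. We call $\nu$ a *normal* to $A$ at $x_0\in\partial A$ if $K(x_0+D\nu,D)\subset A^c$. For a minimal cut, normals exist at every boundary point.

**LEMMA 6.** *Let $(A,B)$ be a cut with excess $E$, and let $w$ be uniformly distributed in $K(0,\rho)$, with $\rho$ small. Put*

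$$F(x)=\Pr(x+w\in A),\qquad\sigma(x,y)=\Pr(x+w\notin A,\ y+w\notin B).$$

*Then $\int\sigma\,d\gamma\le E+C\rho^2$. If $\nu$ is a normal at $x_0$, then for all $(x,y)$ in the support of $\gamma$ with $|x-x_0|\le\rho/2$,*

$$F(x)+\sigma(x,y)\ge c,\qquad\sigma(x,y)\ge c\,\angle(x,y;\nu)-C\rho. \tag{4}$$

*Proof.* Put $G(y)=\Pr(y+w\in B)$. The events defining $F$ and $G$ are almost surely exclusive, so $\sigma=1-F-G$. Hence

$$\int\sigma\,d\gamma\le\lambda\int(1-F)\varphi+\int(1-G)\psi-z.$$

Averaging over $w$ changes $\varphi$ and $\psi$ by $O(\rho^2)$, which gives the first assertion.

The vector $u=x+w-x_0$ is uniform on a disc of radius $\rho$ containing $K(0,\rho/2)$. Let $|u|<\rho/2$. If $u\cdot\nu>C\rho^2$, then $x+w\notin A$. If $u\cdot(y-x)<-C\rho^2|y-x|$, then $|y+w-x_0|<D$, so $y+w\notin B$. This conclusion is automatic when $y=x$ or $y=\infty$. The second condition holds on almost half of $K(0,\rho/2)$, and both hold on an area of at least $\rho^2\angle/8-C\rho^3$. This gives (4). ∎

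Call $A$ *regular* if $A^c=X^{(d)}$, with $X$ locally finite and $D\le d\le2D$, and if $\partial A$ consists of finitely many disjoint simple closed curves in our fixed disc. Their total length is $O(1)$ by Lemma 1.

Orient each curve with $A^c$ on its left, and let $\vartheta(s)$ be a right-continuous real determination of the angle of the normal $\nu$. It increases at the rate $1/d$ along the circular arcs and jumps downwards at the corners. Its net change is $\pm2\pi$, so its total variation on each curve is $O(1)$.

Call a curve *long* if its length is at least $\delta^{1/3}$, and let $\partial'A$ be the union of the long curves. A short curve cannot enclose a disc of radius $d$, so it bounds a component of $A$. Let $H$ be the union of these components.

**LEMMA 7.** *If $(A,B)$ is a cut with $A$ regular and $E\lesssim\delta$, then*

$$\sum_{\Gamma\text{ long}}\max_\Gamma\varphi\lesssim1,\qquad\varphi_\delta(H)\le\varphi(H)+C\delta^{4/3}. \tag{5}$$

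*Proof.* Put $r=\delta^{1/3}$. Take points $x_i\in\partial A$ for which the discs $K(x_i,r)$ have bounded overlap. There are $O(1/r)$ of them. Let $o_i$ be the largest angle between normals at points of $\partial A\cap K(x_i,r)$. By (4) with $\rho=4r$, we have $\sigma\ge c\,o_i-Cr$ for $x\in K(x_i,r)$. Integrating and summing,

$$\sum_io_i\varphi(x_i)\lesssim1+E/r^2\lesssim1. \tag{6}$$

Every closed curve has two normals at an angle of at least $\pi/2$, since $\int\nu\,ds=0$. On the long curves, take points spaced between $r/4$ and $r/2$ apart in arc length. The overlap is bounded by Lemma 1, and the $o_i$ belonging to each curve add up to at least $\pi/2$. So (6) bounds $\sum_\Gamma\min_\Gamma\varphi$. The maxima exceed the minima by $O(1)$ in total.

On the short curves, take a maximal $r$-separated set. Each $o_i$ is at least $\pi/2$, so $\sum\varphi(x_i)\lesssim1$. The grid squares that meet short curves therefore have weight $\lesssim\delta r\sum(\varphi(x_i)+r)\lesssim\delta r$. The squares contained in $H$ contribute at most $\varphi(H)+C\delta^2$. ∎

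Put $Q=\delta^{-1/3}$. For $q=1,2,4,\dots$, let $\Theta_q$ be the set of directions of the primitive vectors $p\in\mathbb Z^2$ with $q\le|p|<2q$. Distances between directions are angles.

**LEMMA 8.** *Let $A$ be regular and satisfy (5). Let $A_0\subset\Lambda$ be at distance at least $\delta^{4/3}$ from $A^c$. Then $\varphi_\delta(A_0^c)\ge\varphi(A^c)-C\delta^{4/3}-C\mathcal G_A$, where, with $t=\delta/q$,*

$$\mathcal G_A=\sum_{q\le Q}\Big(1+\log\frac Qq\Big)\int_{\partial'A}\frac{t^2\varphi\,ds}{t+\operatorname{dist}(\nu,\Theta_q^\theta)^2}.$$

*Proof.* Let $U=A^c\cup H$, so that $\partial U=\partial'A$. Convolve $\varphi1_U$ with a standard mollifier supported in $K(0,\delta^{4/3})$. The result vanishes on $A_0\setminus H$ and is at most $\varphi+C\delta^{4/3}$. Poisson summation and (5) give

$$\varphi_\delta(A_0^c)\ge\varphi(A^c)-C\delta^{4/3}-C\sum_{p\ne0}\Big(1+\frac{|p|}Q\Big)^{-3}\Big|\int_U\varphi\,\mathbf e_p\Big|,$$

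where $\mathbf e_p(x)=\exp(-2\pi i\,x\cdot p^\theta/\delta)$.

Fix $p$, put $\tau=\delta/|p|$, and measure $\vartheta$ from the direction of $p^\theta$. Two applications of the divergence theorem give

$$\Big|\int_U\varphi\,\mathbf e_p\Big|\lesssim\tau\Big|\int_{\partial'A}\varphi\,\mathbf e_p\cos\vartheta\,ds\Big|+\tau^2.$$

Write

$$\cos\vartheta=\frac{\tau\cos\vartheta}{\tau+\sin^2\vartheta}+g(\vartheta)\sin\vartheta,\qquad g(\vartheta)=\frac{\sin\vartheta\cos\vartheta}{\tau+\sin^2\vartheta}.$$

We have $|g|\le\tau^{-1/2}$ and $|g'|\le3/(\tau+\sin^2\vartheta)$. Along a curve $\Gamma$, the derivative of $\mathbf e_p$ is $\pm2\pi i\,\tau^{-1}\mathbf e_p\sin\vartheta$. Integration by parts therefore bounds the contribution of $g\sin\vartheta$ by $\tau$ times the total variation of $\varphi\,g(\vartheta)$ on $\Gamma$.

Let $W(\vartheta)=\int_{\vartheta(0)}^\vartheta|g'|$, which is $O(\tau^{-1/2})$ on $\Gamma$. Because all jumps of $\vartheta$ are downwards,

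$$\int_\Gamma\varphi\,|dg(\vartheta)|\le\frac2d\int_\Gamma\varphi\,|g'(\vartheta)|\,ds-\int_\Gamma\varphi\,dW(\vartheta).$$

The last integral, and also $\int_\Gamma|g|\,|d\varphi|$, is $\lesssim\tau^{-1/2}(\max_\Gamma\varphi+\operatorname{length}\Gamma)$. Summing over $\Gamma$ with (5),

$$\Big|\int_U\varphi\,\mathbf e_p\Big|\lesssim\tau^{3/2}+\int_{\partial'A}\frac{\tau^2\varphi\,ds}{\tau+\sin^2\vartheta}.$$

The terms $\tau^{3/2}$ contribute $O(\delta^{3/2}Q^{1/2})=O(\delta^{4/3})$ to the sum over $p$.

The kernel $\tau^2/(\tau+\sin^2\vartheta)$ for $np$ is at most $1/n$ times that for $p$. We may thus keep only primitive vectors. Those with $q\le|p|<2q$ then have weight $O(1+\log(Q/q))$ if $q\le Q$, and $O((Q/q)^3)$ otherwise. Their directions are at least $cq^{-2}$ apart, so their kernels add up to

$$\lesssim t^{3/2}q^2+\frac{t^2}{t+\operatorname{dist}(\nu,\Theta_q^\theta)^2}.$$

For $q>Q$ the first term dominates. The weighted sum of the first terms over all $q$ is again $O(\delta^{3/2}Q^{1/2})$. ∎

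The next lemma is the main step. It says that a cut gains little by following a prescribed set of directions, even if it is chosen after $\theta$. Any exponent greater than $2/3$ in place of $8/11$ would suffice for our purpose.

**LEMMA 9.** *Let $\Theta=-\Theta$ be a set of $N\ge1$ directions, let $\alpha>0$, and put $m=N\alpha$. There is a function $\Psi(\theta,\lambda)$ such that every cut with $A$ regular and satisfying the first inequality in (5) obeys*

$$\alpha^2\int_{\partial'A}\varphi\,1\{\operatorname{dist}(\nu,\Theta^\theta)\le\alpha\}\,ds\le CE+\Psi(\theta,\lambda).$$

*The function $\Psi$ does not depend on the cut, and $\langle\Psi\rangle_\theta$ is bounded by a function of $\lambda$ with mean $O(\alpha^2m^{8/11})$.*

*Proof.* Denote the integral by $\ell$. Since $\ell\lesssim1$, we may assume that $m$, and hence $\alpha$, is small. Put

$$k=m^{-1/11},\qquad\varepsilon=\alpha/k^4,\qquad\beta=\alpha/k,\qquad r=\alpha k.$$

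Then $\alpha^2\le\varepsilon\le r$, the number $k^2r$ is small, and

$$r\beta=\alpha^2,\qquad\varepsilon^2=\alpha^2mk^3=\alpha^2m^{8/11}.$$

*Step 1: flat arcs.* Cut each long curve $\Gamma$ open at a point. Consider the intervals $V=[j\alpha,(j+1)\alpha]$ that contain an angle within $\alpha$ of $\Theta^\theta$. Only $O(N)$ of them meet the range of $\vartheta$ on $\Gamma$. For each such $V$, choose greedily $s_1<s_2<\cdots$ with $\vartheta(s_i)\in V$ and $s_{i+1}\ge s_i+\alpha$, so that the intervals $[s_i,s_i+\alpha]$ cover $\vartheta^{-1}(V)$.

Between $s_i$ and $s_{i+1}$ there is an arc of length $\min(1,D)\alpha$ on which $\vartheta$ stays within $\alpha$ of $V$. Indeed, either $\vartheta$ stays that close throughout, or it must climb across one of the two intervals adjacent to $V$, which takes a length of at least $d\alpha$. Choose one such *flat arc* for each $i$ but the last. On it, $\varphi=\varphi(s_i)+O(s_{i+1}-s_i)$.

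Let $\mathcal F$ be the union of the middle thirds of all the flat arcs. These arcs have bounded overlap, so

$$\ell\lesssim\int_{\mathcal F}\varphi\,ds+N\alpha\sum_\Gamma\big(\max_\Gamma\varphi+\operatorname{length}\Gamma\big)\lesssim\int_{\mathcal F}\varphi\,ds+m.$$

Let $Z\subset A^c$ consist of the points $x_0+u\nu(x_0)$, where $x_0\in\mathcal F$ is not a corner and $0<u<\alpha^2$. This parametrization is injective, since $x_0$ is the unique nearest point of $A$. Its Jacobian is at least $1/2$. Therefore

$$\alpha^2\ell\lesssim\varphi(Z)+\alpha^2m. \tag{7}$$

Let $x\in Z$, let $a_\pm\in A$ be the ends of its flat arc, and let $\omega$ be a unit vector with angle in $V$. The vectors $x-a_\pm$ have components $O(\alpha^2)$ along $\omega$. Their components along $\omega^\perp$ have opposite signs and size comparable to $\alpha$. If $y\in B$ and $|y-x|\le D$, then $|y-a_\pm|\ge D$ gives

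$$(y-x)\cdot(x-a_\pm)\ge-C\alpha^2.$$

Hence $|(y-x)\cdot\omega^\perp|\lesssim\alpha$, while $|y-x|\ge D-C\alpha$. So the direction of $y-x$ is within $C_1\alpha$ of $\Theta^\theta$, for a suitable constant $C_1$. Call a pair $(x,y)$ *resonant* if $y-x$ has such a direction.

*Step 2: averaging.* Apply Lemma 6 with $\rho=\varepsilon$. We have

$$\lambda\varphi(Z)\le\int\Pr(x+w\in Z)\,d\gamma+C\varepsilon^2.$$

For a nonresonant pair the integrand is at most $\sigma$, by Step 1. For any pair it is $O(\alpha^2/\varepsilon)$ by Lemma 1, and it vanishes unless $x$ lies in $L=(\partial A)^{(2\varepsilon)}$. By (7),

$$\alpha^2\ell\lesssim E+\varepsilon^2+\frac{\alpha^2}\varepsilon\,\gamma\{(x,y)\text{ resonant},\ x\in L\}. \tag{8}$$

*Step 3: two comparison cuts.* Let $(A^\pm,B^\pm)$ be minimal cuts for the factors $\lambda\pm\beta$. Use $(A\cup A^+,B\cap B^+)$ as a competitor at $\lambda+\beta$, and $(A\cap A^+,B\cup B^+)$ at $\lambda$. Adding the two inequalities, and arguing symmetrically with $A^-$, gives

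$$\beta\varphi(A\setminus A^+)\le E,\qquad\beta\varphi(A^-\setminus A)\le E. \tag{9}$$

The same argument shows that $\varphi(A^-\setminus A^+)=0$. Put $\eta=\varphi(A^+\setminus A^-)$. Since $\varphi((A^\pm)^c)$ is a supergradient of $z$ at $\lambda\pm\beta$, we have

$$\eta\le z'_{\rm left}(\lambda-\beta)-z'_{\rm right}(\lambda+\beta),$$

and the right side has mean $O(\beta)$. By concavity, the excesses at $\lambda$ of the two comparison cuts add up to at most $\beta\eta$.

Fix a grid of side $r$, independent of $\theta$. Let $\mathcal P$ consist of its $O(1/r)$ squares within $4r$ of $\partial A^+\cup\partial A^-$. For $P\in\mathcal P$, let $\nu_P$ be a normal at a point of one of these boundaries within $4r$ of $P$. We divide the pairs in (8) into three classes.

(i) The first class consists of the pairs with $x\in A^+\setminus A^-$, and those with $x\in P\in\mathcal P$ and $\angle(x,y;\nu_P)>k^2r$. Apply Lemma 6 to the comparison cuts, with $\rho=12r$. It shows that the set of all such pairs has mass

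$$\lesssim\eta+\frac{\beta\eta+r^2}{k^2r}\lesssim\eta+\beta.$$

This set depends neither on $(A,B)$ nor on $\theta$. A given pair is resonant for a set of $\theta$ of measure $O(m)$. So the contribution to (8) is bounded by a quantity independent of $(A,B)$, whose mean over $\theta$ is

$$\lesssim\frac{\alpha^2}\varepsilon\,m(\eta+\beta)=\varepsilon^2(1+\eta/\beta).$$

(ii) The second class consists of the other pairs with $x\in P\in\mathcal P$. Such a pair can be resonant only if $\nu_P$ is within $2k^2r$ of $\Theta^\theta$. The number of squares for which this happens is independent of $(A,B)$ and has mean $O(Nk^2)$ over $\theta$. Each contains an area $O(\varepsilon r)$ of $L$. The contribution to (8) is thus bounded by a quantity independent of $(A,B)$, with mean $O(\alpha^2rNk^2)=O(\varepsilon^2)$.

(iii) For the remaining pairs, $x$ lies in the set $L'$ of points of $L$ for which $K(x,4r)$ is contained in $A^-$ or in $(A^+)^c$. Take a maximal $r$-separated family of points $x_i\in\partial A$ within $2\varepsilon$ of $L'$. By Lemma 1,

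$$\varphi(L')\lesssim\varepsilon r\Big(1+\sum_i\varphi(x_i)\Big).$$

Each disc $K(x_i,3r)$ lies in $A^-$ or in $(A^+)^c$. In the first case, the exterior disc at $x_i$ gives

$$r^2\varphi(x_i)\lesssim\varphi\big(K(x_i,r)\cap(A^-\setminus A)\big)+r^3.$$

In the second case, integrate the first inequality in (4), with $\rho=r$, to get

$$r^2\varphi(x_i)\lesssim\varphi\big(K(x_i,2r)\cap(A\setminus A^+)\big)+\int_{x\in K(x_i,r/2)}\sigma\,d\gamma+r^3.$$

Summing and using (9) and Lemma 6, we find $r^2\sum\varphi(x_i)\lesssim E/\beta+r^2$. The contribution to (8) is therefore

$$\lesssim\frac{\alpha^2}r\Big(\frac E\beta+r^2\Big)=E+\alpha^2r\le E+\varepsilon^2.$$

Take for $\Psi$ a multiple of $\varepsilon^2$ plus the bounds found in (i) and (ii). ∎

We can now assemble the proof.

*Proof of Theorem 1.* Part (a) follows from (2), Lemma 4 and the Lipschitz continuity of $z$. Part (c) follows from Lemmas 3 and 4, the inequality $z_0(D)\le z_0(D'')$, and (2).

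We prove (b) first for $z_0$. Put $t_0=\delta^{4/3}$, and let $(A_0,B_0)$ be a minimal $S_0$-cut with $A_0\subset\operatorname{supp}\varphi$. Define

$$B=\big(A_0^{(d_1)}\big)^c,\qquad D-2t_0\le d_1\le D-t_0.$$

Choose a locally finite $X\subset B$ such that every point of $B$ is within $t_0$ of $X$, and define

$$A=\big(X^{(d_2)}\big)^c,\qquad d_1-2t_0\le d_2\le d_1-t_0.$$

Then $(A,B)$ is a cut for the distance $D_1=D-5t_0$. For generic $d_1$ and $d_2$, the circles involved have no tangencies or triple points, so $A$ and $B$ are regular. Moreover, $A_0$ is at distance at least $t_0$ from $A^c$, and $B_0$ is at distance at least $t_0$ from $B^c$.

By Lemma 1, $J(A,B)\le z_0+C\delta$, so the excess $E=J(A,B)-z(D_1)$ is $O(\delta)$. Lemmas 7 and 8 therefore apply to $A$. They also apply to $B$, as does Lemma 9: divide $J$ by $\lambda$, exchange $\varphi$ with $\psi$, and replace $\lambda$ by $1/\lambda$. We obtain

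$$z_0\ge z(D)+E-C\delta^{4/3}-C(\mathcal G_A+\mathcal G_B). \tag{10}$$

Fix a dyadic $q\le Q$ and write $\zeta=Q/q$, so that $t=t_0\zeta$ and $q^2\sqrt t=\zeta^{-3/2}$. The kernel in $\mathcal G_A$ is

$$\lesssim\sum_{j=1,2,4,\dots}tj^{-2}\,1\{\operatorname{dist}(\nu,\Theta_q^\theta)\le j\sqrt t\}.$$

Apply Lemma 9 to each term, with $\alpha=Mj\sqrt t\,\zeta^{1/20}$, where $M\ge1$ is a constant. Since $N\lesssim q^2$, we have $m\lesssim Mj\zeta^{-29/20}$. The integral of this term against $\varphi\,ds$ is therefore at most

$$CM^{-2}j^{-4}\zeta^{-1/10}E+\Psi_{q,j},$$

where $\Psi_{q,j}$ has mean

$$\lesssim tj^{-2}m^{8/11}\lesssim M^{8/11}\,t_0\,j^{-14/11}\zeta^{-3/55}.$$

Both expressions, multiplied by $1+\log\zeta$, are summable over dyadic $j$ and $q$, uniformly in $\delta$. The same holds for $B$. If $M$ is large, the total coefficient of $E$ in $C(\mathcal G_A+\mathcal G_B)$ is less than $1$. Then (10) gives $\langle z-z_0\rangle\lesssim\delta^{4/3}$.

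For $z_*$, write

$$z(D)-z_*=[z(D)-z(D')]+[z(D')-z_0(D')]+[z_0(D')-z_*].$$

The three terms have mean at most $C\delta^{4/3}$, by Lipschitz continuity, the case just proved, and Lemma 5. Part (a) lets us insert absolute values, and (b) follows.

Finally, we check the sufficient condition for (1). For a minimal cut, the hypotheses give $\varphi(A)>0$ and $\psi(B)>0$. They also show that $\varphi(A^c)$ or $\psi(B^c)$ is positive; by symmetry, suppose the latter. Enlarging $B$ gives

$$z(D)-z(D-h)\ge\psi\{D-h\le\operatorname{dist}(\cdot,A)<D\}.$$

Join a density point of $B$ to a point of $B^c$ by a polygonal path in $\{\psi>0\}$. For a set of small translations of positive measure, the translated path stays where $\psi\ge c$, starts in $B$, and ends where $\operatorname{dist}(\cdot,A)\le D-c$. Each such path spends a length of at least $h$ in the layer above. By Fubini's theorem, the layer has $\psi$-measure at least $ch$. ∎

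## 3. EXAMPLES

We show that (b) becomes false if either average is removed. Both examples use the following observation.

Suppose that the half-planes $\{x\cdot\omega\le a\}$ and $\{y\cdot\omega\ge a+D\}$ form a minimal cut, and that $\psi$ is positive somewhere on the line $y\cdot\omega=a+D$. Suppose also that $\omega=p^\theta/|p|$ with $p\in\mathbb Z^2$. Every grid vector $v$ has $v\cdot\omega\in(\delta/|p|)\mathbb Z$. So if $D|p|/\delta\in\mathbb Z+\frac12$, every grid vector of length at most $D''$ satisfies $v\cdot\omega\le D-\delta/(2|p|)$. Lemmas 2 and 4 then give, for these small $\delta$,

$$z-z_0\ge c\delta,\qquad z-z_*\ge c\delta. \tag{11}$$

*A fixed orientation.* Let $g(u)=\max(1-u^2,0)^3$, and put

$$\varphi(x)=g(x_1)g(x_2),\qquad\psi(y)=g(y_1-D-1)g(y_2).$$

For each $\lambda$ there is a unique $a\in(0,1)$ with $\lambda g(a)=g(a-1)$. Translate the density $\min\{\lambda\varphi(x),\psi(x+(D,0))\}$ by $(D,0)$. The mass moved equals the cost of the cut $(\{x_1\le a\},\{y_1\ge a+D\})$, so this cut is minimal. With $\theta=0$, (11) holds along a sequence $\delta\downarrow0$, uniformly for $\lambda\in[\lambda_1,\lambda_2]$.

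*A fixed supply factor.* Let $\lambda=1$, and let $\varphi$ be a $C^2$ function that is positive exactly on $K((2D,0),D/2)$. The map

$$T(x)=x+Dx^\perp/|x|$$

preserves area and moves each point a distance $D$. With $\psi=\varphi\circ T^{-1}$, extended by zero, we have $z=\int\varphi$.

Let $\omega=(-\sin b,\cos b)$ with $|b|<1/5$. At a point of the support with polar coordinates $(\varrho,a)$,

$$x\cdot\omega=\varrho\sin(a-b),\qquad T(x)\cdot\omega-D=\sin(a-b)\Big(\varrho-D\tan\frac{a-b}2\Big).$$

These two numbers have the same sign. So every cut $(\{x\cdot\omega\le0\},\{y\cdot\omega\ge D\})$ of this family is minimal. Whatever $\theta$ is, some $p^\theta/|p|$ is one of these directions, and the same $p$ serves for an interval of angles. By (11) and Theorem 1(a),

$$\limsup_{\delta\downarrow0}\frac{z-\hat z}\delta>0\quad\text{for every }\theta,\qquad\limsup_{\delta\downarrow0}\frac{\langle z-\hat z\rangle_\theta}\delta>0.$$

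Theorem 1 does not cover densities with jumps. We also leave open whether $\delta^{-4/3}\langle z-\hat z\rangle$ has a limit.
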